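# The Quadratic Bound in Fast Dual Ascent: A Proof Without Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast dual gradient methods with a matrix step size rely on a quadratic lower bound for the dual function. Giselsson (2013) showed that if the primal cost is strongly convex with matrix $H$ and $C$ is the matrix of the dualized constraints, then the dual function is differentiable and every $\mathbf L\succeq CH^{-1}C^T$ gives such a bound. The usual proofs first produce a minimizer of the Lagrangian and then analyze it. In this paper, the theorem is proved in full without that minimizer. Completing a square shows that the concave dual function becomes convex when a quadratic is added. A single chain of inequalities then gives the gradient and the bound together. No subgradient, optimality condition, or cited theorem of convex analysis is used.

## 1. Introduction

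In dual decomposition, coupling constraints are priced by multipliers, and the multipliers are updated by a gradient or fast gradient method. The admissible step sizes are determined by the curvature of the dual function. For strongly convex costs, a scalar curvature bound was given in Nesterov (2005, Theorem 1), and it was sharpened for quadratic costs in Richter et al. (2013, Theorem 7). The main theorem of Giselsson (2013, Section 4) replaces the scalar by the matrix $CH^{-1}C^T$. It is the basis for the distributed and parallel algorithms in that paper. The choice of matrix is studied further in Giselsson and Boyd (2015).

The proof in Giselsson (2013) tracks the minimizer of the Lagrangian. Optimality conditions and monotonicity of the subdifferential show that the minimizer is Lipschitz in the multiplier. Danskin's theorem gives differentiability, and a further lemma converts an inequality for gradients into one for function values. The theorem is also an instance of the duality between strong convexity and smoothness, for which other proofs are available, see Shalev-Shwartz (2007, Lemma 15), Bauschke and Combettes (2010, Theorem 2.1), and Zhou (2018). The simplest complete argument that we know is a folklore one. It shows that a minimizer exists, that the Lagrangian grows quadratically around it, and that this growth bounds the dual function.

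In this paper, only values of the dual function are used. Its increment $u$ at a given point is concave, and $u+q$ is convex for an explicit quadratic form $q$. Rescaling toward the origin raises $u$, lowers $u+q$, and closes the gap between them. The common limit is both concave and convex, hence linear. A linear function between $u$ and $u+q$ is exactly what the theorem asserts.

The ideas behind the two steps are classical. The completed square is the usual relation between a conjugate and a Moreau envelope, and the convexity it yields goes back to Moreau (1965, Proposition 9.b). Derivative-free forms of the duality are treated in Zălinescu (2002, Section 3.5). Pairs of convex functions with a quadratic sum are known to be differentiable, and are the subject of Hiriart-Urruty and Plazanet (1989). The closest precedent that we know for the second step is Wachsmuth and Wachsmuth (2022, Lemma 2.4 and Theorem 3.1), where a directional derivative is shown to be linear using its sublinearity and a second-difference bound. The contribution here is to reduce these ideas to one identity and one chain of inequalities that prove the whole theorem from the definitions. Section 5 compares the result with the earlier proofs.

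## 2. Preliminaries and Notation

### 2.1 Notation

The symmetric, positive semidefinite, and positive definite $n\times n$ matrices form the sets $\mathbb S^n$, $\mathbb S^n_+$, and $\mathbb S^n_{++}$. We write $L\succeq M$ if $L-M\in\mathbb S^n_+$, and we put $\langle x,y\rangle=x^Ty$ and $\|x\|_M^2=x^TMx$. A function with values in $\mathbb R\cup\{\infty\}$ is *proper* if it is finite somewhere, and *closed* if it is lower semicontinuous.

### 2.2 Preliminaries

**Definition 1.** Let $H\in\mathbb S^n_{++}$. A differentiable $f:\mathbb R^n\to\mathbb R$ is *strongly convex with matrix $H$* if, for all $x,y\in\mathbb R^n$,
$$
f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|x-y\|_H^2 .
$$

After expanding the square, this says that $f-\frac12\|\cdot\|_H^2$ lies above each of its tangent planes. That function is therefore the pointwise maximum of these planes, and is convex.

We also use two immediate consequences of the definition of convexity.

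**(P1)** *If $\Phi(x,\delta)$ is jointly convex and $\varphi(\delta)=\inf_x\Phi(x,\delta)$ is finite, then $\varphi$ is convex.* For $0<\theta<1$, evaluating $\Phi$ at $\theta(x_1,\delta_1)+(1-\theta)(x_2,\delta_2)$ gives
$$
\varphi(\theta\delta_1+(1-\theta)\delta_2)\le\theta\Phi(x_1,\delta_1)+(1-\theta)\Phi(x_2,\delta_2).
$$
Now take the infimum over $x_1$ and $x_2$.

**(P2)** *A real-valued function $s$ that is convex, concave, and zero at the origin is linear.* Such a function preserves convex combinations. Combinations with the origin give $s(\theta\delta)=\theta s(\delta)$ for $0\le\theta\le1$, and midpoints then give additivity. Together these imply linearity.

## 3. Problem formulation

The problem treated in Giselsson (2013) is
$$
\text{minimize } f(x)+h(x)+g(Bx)\quad\text{subject to } Ax=b,
$$
with $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{p\times n}$. Let $C=[A^T\ B^T]^T$ and $c=(b,0)$. Dualizing $Ax=b$ and $Bx=y$ with multiplier $\nu=(\lambda,\mu)\in\mathbb R^{m+p}$ gives the dual objective $d(\nu)-g^\star(\mu)$, where $\star$ denotes the convex conjugate and
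$$
d(\nu):=\inf_x\ell(x,\nu),\qquad \ell(x,\nu):=f(x)+h(x)+\nu^T(Cx-c).\tag{1}
$$
Equivalently, $d(\nu)=-(f+h)^\star(-C^T\nu)-c^T\nu$, which is how $d$ is written in that paper.

**Assumption 2.**

(a) $f:\mathbb R^n\to\mathbb R$ is strongly convex with matrix $H\in\mathbb S^n_{++}$.

(b) $h:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper, closed, and convex.

**Remark 3.** The original setting also includes separability, conditions on $g$, and full row rank of $A$. None of these is needed, and $C$ and $c$ are arbitrary in what follows.

By Assumption 2 and the observation after Definition 1, the function
$$
G_\nu(x):=\ell(x,\nu)-\tfrac12\|x\|_H^2\tag{2}
$$
is proper, closed, and convex for every $\nu$.

## 4. Dual function properties

We first check that $d$ is real-valued.

**Lemma 4.** *Under Assumption 2, $d(\nu)$ is finite for every $\nu$.*

**Proof.** Write $G=G_\nu$ and pick $x_0$ with $G(x_0)<\infty$, so that $d(\nu)<\infty$. By lower semicontinuity, $G\ge G(x_0)-1$ on a ball of some radius $\rho>0$ around $x_0$. Given $x$, let $\theta=\rho/(\rho+\|x-x_0\|_2)$. The point $x_0+\theta(x-x_0)$ lies in the ball, so $G(x_0)-1\le(1-\theta)G(x_0)+\theta G(x)$, that is,
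$$
G(x)\ge G(x_0)-1-\|x-x_0\|_2/\rho .
$$
Since $H$ is positive definite, $\ell(\cdot,\nu)=G+\frac12\|\cdot\|_H^2$ is bounded below. ∎

The following is the main theorem of Giselsson (2013).

**Theorem 5.** *Under Assumption 2, the function $d$ in (1) is concave and differentiable, and*
$$
d(\nu_1)\ge d(\nu_2)+\langle\nabla d(\nu_2),\nu_1-\nu_2\rangle-\tfrac12\|\nu_1-\nu_2\|_{\mathbf L}^2\tag{3}
$$
*for all $\nu_1,\nu_2\in\mathbb R^{m+p}$ and all $\mathbf L\in\mathbb S_+^{m+p}$ with $\mathbf L\succeq CH^{-1}C^T$.*

**Proof.** As an infimum of affine functions, $d$ is concave. Fix $\nu$ and put
$$
u(\delta):=d(\nu+\delta)-d(\nu),\qquad q(\delta):=\tfrac12\,\delta^TCH^{-1}C^T\delta .
$$
Completing the square in (1) gives
$$
u(\delta)+q(\delta)=\inf_x\Big\{G_\nu(x)+\tfrac12\|x+H^{-1}C^T\delta\|_H^2\Big\}-c^T\delta-d(\nu).\tag{4}
$$
The expression in braces is jointly convex in $(x,\delta)$, so $u+q$ is convex by (P1).

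Thus $u$ is concave, $u+q$ is convex, and both vanish at the origin. For $0<t\le1$ it follows that
$$
u(\delta)\;\le\;\frac{u(t\delta)}{t}\;\le\;\frac{u(t\delta)+q(t\delta)}{t}\;\le\;u(\delta)+q(\delta).\tag{5}
$$
By concavity, $u(t\delta)/t$ does not decrease as $t\downarrow0$. It is bounded by (5), so it has a finite limit $s(\delta)$. The third member of (5) exceeds the second by $tq(\delta)$, so it has the same limit. The second member is concave in $\delta$ and the third is convex. Hence $s$ is both concave and convex, and since $s(0)=0$, it is linear by (P2).

In the limit, (5) reads $u\le s\le u+q$, that is,
$$
-q(\delta)\;\le\; d(\nu+\delta)-d(\nu)-s(\delta)\;\le\;0.\tag{6}
$$
Since $q(\delta)=O(\|\delta\|_2^2)$, this says that $d$ is differentiable at $\nu$, with $s(\delta)=\langle\nabla d(\nu),\delta\rangle$. Since $q(\delta)\le\frac12\|\delta\|_{\mathbf L}^2$, the left inequality with $\nu=\nu_2$ and $\delta=\nu_1-\nu_2$ gives (3). ∎

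The rest of this section recovers the statements that accompany the theorem in Giselsson (2013). The first is the gradient formula used by the algorithms.

**Corollary 6.** *Under Assumption 2, if $x^\star$ minimizes $\ell(\cdot,\nu)$, then $\nabla d(\nu)=Cx^\star-c$.*

**Proof.** The differentiable function $\ell(x^\star,\cdot)-d$ is nonnegative and vanishes at $\nu$. Its gradient at $\nu$ is therefore zero. ∎

**Remark 7.** Each local dual function $d_i$ in Giselsson (2013) has the form (1), with data $f_i$, $h_i$, $H_i$, $C_{\mathcal M_i}$, and $\hat c_i$ in the notation used there. Theorem 5 thus also gives the local bounds, for all $\mathbf L_{\mathcal M_i}\succeq C_{\mathcal M_i}H_i^{-1}C_{\mathcal M_i}^T$.

The last statement is that the condition on $\mathbf L$ cannot be weakened.

**Proposition 8.** *Let Assumption 2 hold with $f(x)=\frac12x^THx+\zeta^Tx$. Suppose that, for some $\nu$, the function $h$ is affine near a minimizer $x^\star$ of $\ell(\cdot,\nu)$. If $\mathbf L\in\mathbb S^{m+p}$ satisfies (3) for all $\nu_1,\nu_2$, then $\mathbf L\succeq CH^{-1}C^T$.*

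**Proof.** Near $x^\star$, the function $\ell(\cdot,\nu)$ is a quadratic with Hessian $H$ and minimum at $x^\star$. Hence $\ell(x^\star+w,\nu)=d(\nu)+\frac12\|w\|_H^2$ for small $w$. For small $\delta$, take $w=-H^{-1}C^T\delta$, so that $\frac12\|w\|_H^2=q(\delta)$ and $\delta^TCw=-2q(\delta)$. By Corollary 6,
$$
d(\nu+\delta)\le\ell(x^\star+w,\nu+\delta)=d(\nu)+\langle\nabla d(\nu),\delta\rangle-q(\delta).
$$
Together with (3), this gives $q(\delta)\le\frac12\delta^T\mathbf L\delta$ for small $\delta$, and by scaling for all $\delta$. ∎

## 5. Comparison with earlier proofs

Every proof must show that $d$ is finite. Table 1 lists what each one needs in addition, apart from algebra and the definitions.

**Table 1.** Ingredients used to obtain differentiability and the bound (3).

| Proof | Ingredients |
|---|---|
| Giselsson (2013) | Existence of minimizers, subdifferential sum rule and monotonicity, a Lipschitz estimate for the minimizer, Danskin's theorem, equivalence of gradient and function value bounds |
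| Zhou (2018) | Existence of minimizers, subgradient monotonicity, biconjugation, differentiability from a unique subgradient, equivalence of gradient and function value bounds |
| Bauschke and Combettes (2010) | Biconjugation, the conjugate of a sum, Moreau's decomposition, differentiability of the Moreau envelope |
| Quadratic growth (folklore) | Existence of a minimizer, an optimality argument at that minimizer, the growth inequality |
| Theorem 5 | (P1), (P2), and the limit of a bounded monotone function of one real variable |

The nearest competitor is the quadratic growth argument. It starts from an estimate like the one in Lemma 4 and uses compactness of the sublevel sets to obtain a minimizer $x^\star$. The sum rule, or a limit along segments ending at $x^\star$, then gives
$$
\ell(x,\nu)\ge d(\nu)+\tfrac12\|x-x^\star\|_H^2 .
$$
Completing a square yields the left side of (6), and evaluating $\ell(\cdot,\nu+\delta)$ at $x^\star$ yields the right side.

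If attainment and the growth inequality are quoted as known, that argument also takes only a few lines. The gain here is that neither has to be quoted or proved, and that both sides of (6) come from the single chain (5). The next remark shows that attainment is not used implicitly.

**Remark 9.** The proofs of Lemma 4 and Theorem 5 use only that $G_\nu$ is convex, and is finite and lower semicontinuous at one point. They apply unchanged when $f$ is not differentiable, provided $f-\frac12\|\cdot\|_H^2$ is convex, and also in cases where the infimum in (1) is not attained. For example, let $n=1$, $f(x)=x^2/2$, $C=1$, $c=0$, and let $h$ be $0$ on $(0,\infty)$ and $\infty$ elsewhere. The proof covers $d(\nu)=-\frac12\min(\nu,0)^2$, although the Lagrangian has no minimizer for any $\nu\ge0$.

## 6. Conclusions

We have given a self-contained proof of the matrix bound for the dual function in Giselsson (2013), including differentiability. The identity (4) accounts for the matrix $CH^{-1}C^T$, which supplies the curvature that makes the Lagrangian jointly convex. The chain (5) then places a linear function between the concave and the convex increment. The minimizer of the Lagrangian enters only afterwards, when the gradient is to be evaluated.

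## References

Bauschke, H.H. and Combettes, P.L. (2010). The Baillon–Haddad theorem revisited. *Journal of Convex Analysis*, 17, 781–787.

Giselsson, P. (2013). Improving fast dual ascent for MPC – Part I: The distributed case. arXiv preprint, December 2013.

Giselsson, P. and Boyd, S. (2015). Metric selection in fast dual forward–backward splitting. *Automatica*, 62, 1–10.

Hiriart-Urruty, J.-B. and Plazanet, Ph. (1989). Moreau's decomposition theorem revisited. *Annales de l'Institut Henri Poincaré C, Analyse non linéaire*, S6, 325–338.

Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93, 273–299.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming*, 103, 127–152.

Richter, S., Jones, C.N., and Morari, M. (2013). Certification aspects of the fast gradient method for solving the dual of parametric convex programs. *Mathematical Methods of Operations Research*, 77, 305–321.

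Shalev-Shwartz, S. (2007). *Online Learning: Theory, Algorithms, and Applications*. Ph.D. thesis, The Hebrew University of Jerusalem.

Wachsmuth, D. and Wachsmuth, G. (2022). A simple proof of the Baillon–Haddad theorem on open subsets of Hilbert spaces. arXiv:2204.00282.

Zălinescu, C. (2002). *Convex Analysis in General Vector Spaces*. World Scientific.

Zhou, X. (2018). On the Fenchel duality between strong convexity and Lipschitz continuous gradient. arXiv:1803.06573.
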